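# Best Possible Rates of Density Estimation in Smoothness Classes Defined by a Markov Semigroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X_1,\dots,X_n$ be a sample from a density $f$ on a $\sigma$-finite measure space. Suppose that error and smoothness are measured in the same norm. Smoothness is defined through a semigroup of nonnegative kernels of mass at most one, whose norms grow at most polynomially as the bandwidth shrinks. We assume a direct and an inverse approximation inequality; both hold in $L_p$, $1<p<\infty$, for every symmetric semigroup of this kind. We prove that any polynomial rate which some estimate attains at each smooth density is attained, uniformly on balls, by an explicit linear estimate. No volume regularity, off-diagonal kernel bound or lower bound on $f$ is assumed.

Wahba asked whether $n^{-2m/(2m+1)}$ is the best integrated square error rate in her reproducing kernel space $H_m$, built on an orthonormal sequence $\{\phi_\nu\}$. We decide this whenever $m>1/2$ and $H_m$ is the domain of a power of a symmetric sub-Markov generator. For $0<\gamma\le1$, the rate $n^{-2m/(2m+\gamma)}$ can be attained if and only if $\sum_{\nu\le N}\int\phi_\nu^2f=O(N^\gamma)$ for each density in $H_m$. Each $\gamma$ gives the best rate in some such space. Whenever this rate can be attained, her own estimate, with her data-based choice of the smoothing parameters, attains it in probability.

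## 1. Introduction and statement of results.

Let $T$ be a set carrying a $\sigma$-finite measure $dx$, with $L_1(T)$ separable, and let $X_1,\dots,X_n$ be independent with density $f$ on $T$. Let $\{\phi_\nu\}$ be a complete real orthonormal sequence, let $m>1/2$, and suppose

$$\sum_{\nu=1}^\infty \nu^{-2m}\phi_\nu^2(x)\le M_0,\qquad x\in T. \tag{1.1}$$

Write $h_\nu=\int h\phi_\nu$, and let $H_m$ be the reproducing kernel space with squared norm $\sum\nu^{2m}h_\nu^2$. Wahba [19] studied the estimate

$$f_{n,m,\lambda}=\sum_{\nu=1}^n\frac{\hat f_\nu}{1+\lambda\nu^{2m}}\,\phi_\nu,\qquad \hat f_\nu=\frac1n\sum_{i=1}^n\phi_\nu(X_i). \tag{1.2}$$

She showed that for $f\in H_m$ and suitable $\lambda$ its integrated mean square error is $O(n^{-2m/(2m+1)})$. She proposed to choose $\lambda$ and $m$ by minimizing an unbiased estimate of that error. Her rate involves only the eigenvalues $\nu^{-2m}$, and she asked whether it is best possible, or nearly so.

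The obstacle to an answer is positivity. A lower bound needs many *densities* in $H_m$ which the data cannot tell apart. The Gaussian prior behind (1.2), which Wahba calls "phoney", has sample functions that may change sign. The usual repair adds small bumps to a density bounded away from zero. This requires detailed knowledge of $T$, and it can miss regions where $f$ is small.

We use instead, as a prior, the distribution of a kernel estimate computed from $2n$ imaginary observations. Its sample functions are densities, and $n$ real observations leave half of the imaginary ones untouched. The random error of a smoother thus becomes a lower bound for the error of every estimate.

Call $\varepsilon_n$ a *polynomial rate* if there are $c>0$ and an integer $b$ such that, for all large $n$,

$$cn^{-1/2}\le\varepsilon_{n+1}\le\varepsilon_n,\qquad \varepsilon_{bn}\le\varepsilon_n/2 . \tag{1.3}$$

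Examples are $n^{-1/2}$ and $n^{-a}(\log n)^{a'}$ with $0<a<1/2$. Call a sequence *attainable* on a class of densities if some sequence of estimates has error of that order in probability at each member of the class. No uniformity is asked for.

Our main result is Theorem 3.1. Under conditions (A1)–(A3), which tie error and smoothness to one norm and one semigroup of nonnegative kernels, **every attainable polynomial rate is attained by the linear estimate (3.1)**. For symmetric semigroups and $L_p$ error, $1<p<\infty$, a bound $k_t(y,x)\le At^{-d/2}$ on the kernel is enough (Theorem 4.1). Here $d$ is arbitrary and need not be sharp.

For Wahba's question we use the following condition. A *symmetric sub-Markov generator* is a self-adjoint operator $L\ge0$ on $L_2(T)$ such that $0\le h\le1$ implies $0\le e^{-tL}h\le1$.

**(P)** $H_m$ is the domain of $L^s$, for some $s>0$ and some symmetric sub-Markov generator $L$.

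Condition (P) holds if $L\phi_\nu=\ell_\nu\phi_\nu$ and $1+\ell_\nu$ has the exact order of a positive power of $\nu$. This covers the trigonometric, Jacobi, Hermite, Laguerre and Haar systems, and the Laplace eigenfunctions of a compact manifold. But (P) concerns only the space, and the $\phi_\nu$ need not be eigenfunctions of $L$.

Put $g_\nu=\int\phi_\nu^2f$. Sections 5 and 6 give the following.

**Theorem 1.1.** *Assume $m>1/2$, (1.1) and (P), and let $0<\gamma\le1$. The following are equivalent.*

i) *Some estimate has integrated square error $O_P(n^{-2m/(2m+\gamma)})$ at each density in $H_m$.*

ii) *$\sum_{\nu\le N}g_\nu=O(N^\gamma)$ for each density in $H_m$.*

iii) *The estimate (1.2), with both parameters chosen by Wahba's rule, has the property in* i).

So the best rate is governed by the $g_\nu$, and her procedure finds it without being told $L$, $m$ or $\gamma$. Every $\gamma$ occurs, with the same eigenvalues $\nu^{-2m}$. Without (P) the equivalence of i) and ii) can fail (Section 7).

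On Euclidean space the best $L_p$ rates go back to Bretagnolle and Huber [3] and to Hasminskii and Ibragimov [11], who compute upper and lower bounds separately. Cleanthous et al. [4] obtain rates of Euclidean form on metric spaces, assuming regular volume growth and Gaussian heat kernel bounds. Kazashi and Nobile [12] study reproducing kernel estimates and prove near optimality in Korobov spaces. Shrotriya and Neykov [17] express the minimax risk of a uniformly bounded convex class by its local entropy, provided one member is bounded away from zero. For Hermite functions it is already known that Wahba's bound can be improved; see Belomestny, Comte and Genon-Catalot [1].

The nearest analogue of Theorem 3.1 concerns a single real linear functional on a convex class. There the best rate is characterized in general, and a linear estimate attains it (Donoho and Liu [9], Polyanskiy and Wu [16]). As to methods, priors on kernel mixtures appear in Lo [15]. The use of unobserved points is familiar from lower bounds in classification [7]. The iteration in Section 3 is in the spirit of the inverse theorems of Berens and Lorentz [2].

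## 2. A prior whose sample functions are densities.

By a *norm* we mean a lower semicontinuous seminorm on $L_1(T)$ with values in $[0,\infty]$. The $L_p$ norms, $1\le p\le\infty$, and the norm of $H_m$ are examples. Such a norm is Borel measurable and obeys Jensen's inequality.

An *estimate* is a measurable map from $T^n$ to $L_1$. For $L_p$ error with $p<\infty$ this is no restriction, since an $L_p$-valued estimate can be rounded, to within $1/n$, to a countable dense subset of $L_1\cap L_p$.

A *kernel* is a measurable $k(y,x)\ge0$ with $\int k(y,x)\,dx\le1$. We write $k(y)$ for the function $k(y,\cdot)$.

**Lemma 2.1.** *Let $q$ be a kernel with $\int q(y,x)\,dx=1$. Let $Y_1,Y_1',Y_2,Y_2',\dots$ be independent and identically distributed, and put*

$$F=\frac1{2n}\sum_{j=1}^{2n}q(Y_j).$$

*Given these variables, let $X_1,\dots,X_n$ be independent with density $F$. Then for every norm, every estimate $\tilde f=\tilde f(X_1,\dots,X_n)$ and every $\varepsilon>0$,*

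$$P\Big\{\Big\|\sum_{j=1}^n\big(q(Y_j)-q(Y_j')\big)\Big\|>4n\varepsilon\Big\}\le2P\{\|\tilde f-F\|>\varepsilon\}.$$

Proof: Generate the sample by drawing independent labels $I_1,\dots,I_n$, uniform on $\{1,\dots,2n\}$, and then drawing $X_i$ from $q(Y_{I_i})$. At least $n$ labels are unused. For the first $n$ unused labels replace $Y_j$ by $Y_j'$, and call the resulting mixture $F'$.

Condition on the labels. Then $(F',X_1,\dots,X_n)$ has the same law as $(F,X_1,\dots,X_n)$, and $2n(F-F')$ has the law of the sum in the statement. If $\|F-F'\|>2\varepsilon$, one of $\|\tilde f-F\|$ and $\|\tilde f-F'\|$ exceeds $\varepsilon$. ∎

We also need two standard facts about symmetric sums.

**Lemma 2.2.** *Let $Z_n$ be the $n$th partial sum of independent, identically distributed, symmetric random vectors of finite norm.*

i) *If $l$ is a positive integer and $P\{\|Z_{ln}\|>z\}\le1/4$, then $P\{\|Z_n\|>z\}\le1/l$.*

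ii) *If the norm is a Hilbert norm and the terms have norm at most $M$, then $(E\|Z_n\|^2)^{1/2}\le2E\|Z_n\|+M$.*

Proof: i) Split $Z_{ln}$ into $l$ blocks distributed as $Z_n$. Consider the event that a given block is the first with norm above $z$. Reversing the signs of all other blocks preserves this event and the joint law, and one of the two resulting sums has norm above $z$. Hence some block has norm above $z$ with probability at most $2\cdot\frac14$ (Lévy's inequality). So $(1-P\{\|Z_n\|>z\})^l\ge1/2$, which gives i).

ii) Let $v=E\|Z_n\|^2$. Expanding the fourth power gives $E\|Z_n\|^4\le3v^2+M^2v$. If $v>M^2$ this is at most $4v^2$. Hölder's inequality $v^3\le(E\|Z_n\|)^2E\|Z_n\|^4$ then gives $v\le4(E\|Z_n\|)^2$. ∎

## 3. Optimality of semigroup estimates.

Let $k_t$, $t>0$, be kernels, and put $K_th=\int h(y)k_t(y)\,dy$. We suppose that they form a semigroup: $K_uk_t(y)=k_{t+u}(y)$ for almost every $y$. Symmetry is not required in this section.

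Let $\|\cdot\|\le\|\cdot\|_*$ be two norms, the first measuring error and the second smoothness. Let $\omega\ge1$ be a measurable weight. It allows a tail condition, and may be taken equal to 1. Put

$$J(h)=\|h\|_*+\int\omega|h|,\qquad \mathcal D=\{f:\ f\text{ is a density},\ J(f)<\infty\}.$$

We assume that there are constants $A,s>0$, $\kappa\ge0$ and an integer $r\ge1$ such that, for $0<t\le1$, all $h\in L_1$ and almost every $y$:

**(A1)** $\|K_th\|\le A\|h\|$, $\quad\|K_th\|_*\le A\|h\|_*$, $\quad\int k_t(y,x)\omega(x)\,dx\le A\omega(y)$.

**(A2)** $\|k_t(y)\|\le At^{-\kappa}$.

**(A3)** $\|(I-K_t)^rh\|\le At^s\|h\|_*$, $\quad\|K_th\|_*\le At^{-s}\|h\|$.

The two inequalities in (A3) say that $\|\cdot\|_*$ measures smoothness of order $s$ in the norm $\|\cdot\|$. The estimate is the kernel estimate with the usual iterated bias correction,

$$\hat f_{n,t}=\frac1n\sum_{i=1}^n\sum_{j=1}^r(-1)^{j-1}\binom rjk_{jt}(X_i). \tag{3.1}$$

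To measure its random error, let $Y_j,Y_j'$ be independent with density $f$, and put

$$Z_n(t)=\sum_{j=1}^n\big(k_t(Y_j)-k_t(Y_j')\big),\qquad S_n(t)=\frac1nE\|Z_n(t)\|.$$

By Jensen's inequality and the triangle inequality, for every positive integer $l$,

$$E\Big\|\frac1n\sum_{j=1}^nk_t(Y_j)-K_tf\Big\|\le S_n(t),\qquad S_{ln}(t)\le S_n(t)\le lS_{ln}(t). \tag{3.2}$$

**Theorem 3.1.** *Assume (A1)–(A3). Let $\varepsilon_n$ be a polynomial rate and put $t_n=\varepsilon_n^{1/s}$. The following are equivalent.*

i) *There are estimates $\tilde f_n$ with $\|\tilde f_n-f\|=O_P(\varepsilon_n)$ for each $f\in\mathcal D$.*

ii) *$S_n(t_n)=O(\varepsilon_n)$ for each $f\in\mathcal D$.*

iii) *$E\|\hat f_{n,t_n}-f\|=O(\varepsilon_n)$ for each $f\in\mathcal D$.*

*When they hold,* ii) *and* iii) *hold uniformly on $\{f\in\mathcal D:J(f)\le\theta\}$, for every $\theta$.*

Proof: The mean of (3.1) is $f-(I-K_t)^rf$. Its centered part is a fixed polynomial in $K_t$ applied to $n^{-1}\sum k_t(X_i)-K_tf$. By (A1), (A3) and (3.2),

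$$E\|\hat f_{n,t}-f\|\le At^s\|f\|_*+CS_n(t).$$

So ii) implies iii), with uniformity preserved, and iii) implies i). It remains to derive the uniform version of ii) from i). We may suppose that $\mathcal D$ is not empty.

*Step 1. Uniformity on one small ball.* The set $\mathcal D$ is complete in the metric $J(f-f')$. Indeed, a Cauchy sequence converges in $L_1$ to a density, and lower semicontinuity of $J$ then gives convergence in $J$. By i), $\mathcal D$ is the union of the sets

$$\mathcal D_j=\big\{f\in\mathcal D:\ P_f\{\|\tilde f_n-f\|>j\varepsilon_n\}\le\tfrac1{32}\text{ for all }n\ge j\big\}.$$

Each $\mathcal D_j$ is closed. For if $f_i\in\mathcal D_j$ and $J(f_i-f)\to0$, then $\|f_i-f\|\to0$, and the laws of the sample converge in total variation. This gives $P_f\{\|\tilde f_n-f\|>j\varepsilon_n+\eta\}\le1/32$ for every $\eta>0$, and hence for $\eta=0$.

By Baire's theorem there are $j_0$, $f_0\in\mathcal D$ and $\rho\in(0,1]$ such that every density $F$ with $J(F-f_0)\le\rho$ lies in $\mathcal D_{j_0}$.

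Choose $n_0\ge j_0$ so that (1.3) holds and $t_n\le1$ for $n\ge n_0$. From now on let $f\in\mathcal D$ with $J(f)\le\theta$, let $n\ge n_0$, and let $0<t\le1$. The constants below do not depend on $f$, $n$ or $t$.

*Step 2. Placing the prior in that ball.* Let $Q=(2n)^{-1}\sum_{j\le2n}k_t(Y_j)$. By the semigroup property,

$$Q=K_tf+K_{t/2}\Big(\frac1{2n}\sum_{j\le2n}k_{t/2}(Y_j)-K_{t/2}f\Big).$$

Also $0\le\int Q\le1$ and $E\int\omega Q\le A\theta$. So (A1), (A3) and (3.2) give

$$E\,J\Big(Q-f_0\int Q\Big)\le C_1W_n,\qquad W_n=1+t^{-s}S_n(t/2),$$

where we may take $C_1\ge1$. By (A2), $W_n$ is finite. Put $\beta=\rho/(32C_1W_n)$, which is less than 1, and

$$q(y)=\beta k_t(y)+\Big(1-\beta\int k_t(y)\Big)f_0 .$$

Each $q(y)$ is a density. The mixture of Lemma 2.1 is $F=f_0+\beta(Q-f_0\int Q)$.

By Markov's inequality, $J(F-f_0)>\rho$ with probability at most $1/32$. Step 1 therefore gives $P\{\|\tilde f_n-F\|>j_0\varepsilon_n\}\le1/16$. By Lemma 2.1,

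$$P\Big\{\beta\,\Big\|Z_n(t)-f_0\int Z_n(t)\Big\|>4j_0n\varepsilon_n\Big\}\le\frac18 .$$

The real variable $\int Z_n(t)$ has mean zero and variance at most $n$. It exceeds $3\sqrt n$ in absolute value with probability at most $1/9$. Since $\sqrt n\le Cn\varepsilon_n$, we obtain

$$P\{\|Z_n(t)\|>C_2\,n\varepsilon_nW_n\}\le\tfrac14 . \tag{3.3}$$

*Step 3. From a quantile to the mean.* Apply (3.3) with $2^in$ in place of $n$. By (3.2), $W_{2^in}\le W_n$. Lemma 2.2 i) then gives

$$P\{\|Z_n(t)\|>z_i\}\le2^{-i},\qquad z_i=C_2\,2^in\,\varepsilon_{2^in}W_n,\quad i\ge1 .$$

Thus the decreasing rearrangement of $\|Z_n(t)\|$ is at most $z_i$ on $[2^{-i},2^{1-i})$, and $E\|Z_n(t)\|\le\sum_{i\ge1}2^{-i}z_i$. By (1.3), $\sum_i\varepsilon_{2^in}\le C\varepsilon_n$. We have proved the basic inequality

$$S_n(t)\le C_3\,\varepsilon_n\big(1+t^{-s}S_n(t/2)\big),\qquad n\ge n_0,\quad 0<t\le1. \tag{3.4}$$

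*Step 4. Iteration.* Replacing $b$ in (1.3) by a power of itself, we may assume $\varepsilon_{bn}\le2^{-s}\varepsilon_n$. By (3.2) and (3.4),

$$S_n(t)\le C_3\varepsilon_n+C_3b\,\varepsilon_nt^{-s}\,S_{bn}(t/2). \tag{3.5}$$

Call $(n,t)$ *good* if $C_3b\,\varepsilon_nt^{-s}\le2^{-\kappa-1}$. If $(n,t)$ is good, so is $(bn,t/2)$. Starting from a good pair, apply (3.5) $i$ times and bound the last term by (A2). This gives

$$S_n(t)\le2C_3\varepsilon_n+2^{-(\kappa+1)i}\cdot2A(2^i/t)^\kappa .$$

Letting $i\to\infty$, we find $S_n(t)\le2C_3\varepsilon_n$ for all good pairs.

Finally, fix $i$ with $C_3b\,2^{-si}\le2^{-\kappa-1}$. Then $(b^in,t_n)$ is good for every $n\ge n_0$, and

$$S_n(t_n)\le b^iS_{b^in}(t_n)\le2C_3b^i\varepsilon_n .\qquad∎$$

To find the best polynomial rate, then, one only has to evaluate the random error of one kernel estimate.

## 4. Convergence rates in $L_p$.

Let $K_t=e^{-tL}$, where $L$ is a symmetric sub-Markov generator. Suppose that for some $d>0$ it has a kernel satisfying

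$$k_t(y,x)\le At^{-d/2},\qquad 0<t\le1 . \tag{4.1}$$

Take $\omega=1$ and $\|\cdot\|=\|\cdot\|_p$. For $0<s\le r$, use the Nikolskii norm

$$\|h\|_*=\|h\|_p+\sup_{0<u\le1}u^{-s}\|(I-K_u)^rh\|_p .$$

Put $\sigma_t(x)=\big(\int k_t(y,x)^2dy\big)^{1/2}$. For continuous kernels this is $k_{2t}(x,x)^{1/2}$.

**Theorem 4.1.** *In this setting let $1<p<\infty$.*

i) *Conditions (A1)–(A3) hold, and hence so does Theorem 3.1.*

ii) *Suppose also that $T$ has measure 1, that $K_t1=1$, and that $s\ge d/2$. Then a polynomial rate $\varepsilon_n$ is attainable on $\mathcal D$ if and only if*

$$\|\sigma_{t_n}\|_p=O(\sqrt n\,\varepsilon_n),\qquad t_n=\varepsilon_n^{1/s}.$$

*In particular, if $\|\sigma_t\|_p^2\asymp t^{-\tau}$ as $t\to0$, the best polynomial rate is $n^{-s/(2s+\tau)}$.*

Proof: i) The $K_t$ are commuting contractions of $L_p$, which gives (A1). Condition (A2) follows from (4.1) and $\int k_t(y)\le1$. The first half of (A3) holds by definition.

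A symmetric sub-Markov semigroup is bounded holomorphic on $L_p$ for $1<p<\infty$ (Stein's theorem; see [6], Theorem 1.4.2). In particular $\|LK_t\|_{p\to p}\le C/t$, and so

$$\|(I-K_u)K_t\|_{p\to p}\le C\min(1,u/t). \tag{4.2}$$

Write $(I-K_u)^rK_t=\big((I-K_u)K_{t/r}\big)^r$. Its norm is at most $C\min(1,u/t)^r\le C(u/t)^s$. This gives the second half of (A3).

ii) Let $t=t_n$. At almost every $x$, the terms of $Z_n(t)(x)$ are bounded by

$$M=At^{-d/2}\le A/\varepsilon_n\le Cn\varepsilon_n .$$

Suppose that $\varepsilon_n$ is attainable, and take $f=1$. Then $EZ_n(t)(x)^2=2n(\sigma_t(x)^2-1)$. By Lemma 2.2 ii),

$$\sqrt n\,\sigma_t(x)\le\sqrt n+2E|Z_n(t)(x)|+M .$$

Take $L_p$ norms and use Minkowski's inequality. Theorem 3.1 ii) shows that the right side has norm $O(n\varepsilon_n)$.

For the converse we first show that each $f\in\mathcal D$ is bounded. Let $V_u=I-(I-K_u)^r$. By (4.1), $\|V_u\|_{p\to\infty}\le Cu^{-d/2p}$. Moreover

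$$V_{u/2}-V_u=V_{u/2}(I-V_u)-V_u(I-V_{u/2}),$$

so $\|(V_{u/2}-V_u)f\|_\infty\le Cu^{s-d/2p}\|f\|_*$. Since $V_uf\to f$ in $L_p$, summing over $u=2^{-j}$ gives $\|f\|_\infty\le C\|f\|_*$.

It follows that $EZ_n(t)(x)^2\le Cn\sigma_t(x)^2$. By Rosenthal's inequality (Jensen's if $p\le2$), a sum of independent centered terms bounded by $M$, with total variance $v$, has $p$th absolute moment at most $C_p(v^{p/2}+M^p)$. Integrating over $x$ gives

$$E\|Z_n(t)\|_p\le C(\sqrt n\,\|\sigma_t\|_p+M)=O(n\varepsilon_n),$$

and Theorem 3.1 applies. ∎

For $p=2$, $\|\sigma_t\|_2^2$ is the trace of $K_{2t}$. So in the setting of ii) the eigenvalues do determine the rate. For other $p$ the eigenfunctions enter. For example, the Legendre operator on $[-1,1]$ has $\sigma_t(x)^2\asymp t^{-1/2}(1-x^2+t)^{-1/2}$ (see [5]). For $s\ge1$ and $p\ne4$ this gives $\tau=\max(1/2,\,1-2/p)$.

The restriction on $p$ in i) was used only for (4.2). For the Gaussian kernel on $\mathbb R^d$ one has $\|k_{t+u}(y)-k_t(y)\|_1\le Cu/t$. Theorem 3.1 therefore applies there for all $1\le p\le\infty$, and with any of the tail weights $\omega(x)=1+|x|^a$, $a\ge0$.

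## 5. The best rate in $H_m$.

In this section $m>1/2$, and (1.1) and (P) hold. We let $\|\cdot\|$ be the $L_2$ norm, $\|\cdot\|_*$ the norm of $H_m$, $\omega=1$ and $K_t=e^{-tL}$.

By the closed graph theorem, $\|h\|_*$ is equivalent to $\|h\|+\|L^sh\|$. The spectral theorem then gives the norm inequalities in (A1) and (A3), for any integer $r\ge s$. By (1.1) and the Cauchy–Schwarz inequality, $\|h\|_\infty\le M_0^{1/2}\|h\|_*$. Hence $\|K_t\|_{2\to\infty}\le Ct^{-s}$. So $K_t$ has a kernel ([6], Section 2.1), and

$$\|k_t(y)\|\le Ct^{-s},\qquad 0<t\le1. \tag{5.1}$$

This is (A2). The space $H_m$ contains densities, namely the normalized images under $K_t$ of bounded densities. Put

$$v_f(t)=\int\|k_t(y)\|^2f(y)\,dy,$$

which is nonincreasing in $t$.

Call a function $\Gamma$ on $[1,\infty)$ *admissible* if $\Gamma(1)=1$, $\Gamma$ is nondecreasing and $\Gamma(N)/N$ is nonincreasing. Define $N_n$ and $\delta_n$ by

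$$N_n^{2m}\,\Gamma(N_n)=n,\qquad \delta_n=N_n^{-2m}=\Gamma(N_n)/n .$$

For $\Gamma(N)=N^\gamma$ we get $\delta_n=n^{-2m/(2m+\gamma)}$.

**Theorem 5.1.** *Assume $m>1/2$, (1.1) and (P), and let $\Gamma$ be admissible. The following statements, each required for every density $f\in H_m$, are equivalent.*

i) *$\|\tilde f_n-f\|^2=O_P(\delta_n)$, for some estimates $\tilde f_n$ not depending on $f$.*

ii) *$v_f(N^{-m/s})=O(\Gamma(N))$.*

iii) *$\sum_{\nu\le N}g_\nu=O(\Gamma(N))$.*

iv) *$E\|f_{n,m,\lambda}-f\|^2=O(\delta_n)$ when $\lambda=\delta_n$.*

*When they hold,* ii)–iv) *hold uniformly over the densities in any ball of $H_m$.*

Proof: *i) implies ii), uniformly.* We have $n\delta_n\ge1$ and $N_{bn}\ge b^{1/(2m+1)}N_n$. So $\varepsilon_n=\delta_n^{1/2}$ is a polynomial rate, and $t_n=N_n^{-m/s}$.

Theorem 3.1 gives $E\|Z_n(t_n)\|\le Cn\varepsilon_n$, uniformly on balls. By (5.1), the terms of $Z_n(t_n)$ have norm at most $C/\varepsilon_n\le Cn\varepsilon_n$. Lemma 2.2 ii) now gives

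$$2n\big(v_f(t_n)-\|K_{t_n}f\|^2\big)=E\|Z_n(t_n)\|^2\le Cn^2\delta_n .$$

Hence $v_f(N_n^{-m/s})\le C\Gamma(N_n)$ for large $n$. Since $N_{n+1}\le2N_n$ and $v_f$ is monotone, the bound extends to all $N\ge1$.

*ii) implies iii).* Let $t=N^{-m/s}$, let $\Pi$ be the projection on $\{\phi_\nu:\nu\le N\}$, and let $B=I+(tL)^{2s}$. For $h$ in the range of $\Pi$,

$$t^s\|L^sh\|\le CN^{-m}\|h\|_*\le C\|h\| .$$

Thus $B^{1/2}\Pi$ has norm at most $C$. Taking adjoints gives $\|\Pi h\|\le C\|B^{-1/2}h\|$ for all $h\in L_2$.

For $z\ge0$,

$$(1+z^{2s})^{-1}\le C\sum_{j\ge0}4^{-sj}\exp(-2z/2^{j}),$$

as one sees from the first term with $2^j\ge z$. The spectral theorem therefore gives

$$\|\Pi h\|^2\le C\sum_{j\ge0}4^{-sj}\|K_{t/2^j}h\|^2 .$$

Put $h=f^{1/2}\phi_i$ and sum over $i$. By Parseval's identity,

$$\sum_{\nu\le N}g_\nu\le C\sum_{j\ge0}4^{-sj}v_f(t/2^j)\le C\sum_{j\ge0}4^{-sj}\,\Gamma(2^{js/m}N)\le C\,\Gamma(N)\sum_{j\ge0}2^{-js(2-1/m)} .$$

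The last series converges because $m>1/2$.

*iii) implies iv).* As in [19],

$$E\|f_{n,m,\lambda}-f\|^2\le(\lambda+n^{-2m})\|f\|_*^2+\frac1n\sum_\nu\frac{g_\nu}{(1+\lambda\nu^{2m})^2}.$$

Take $\lambda=N_n^{-2m}$ and group the terms dyadically in $\nu/N_n$. The last sum is at most $C\sum_j2^{-4mj}\Gamma(2^jN_n)\le C\Gamma(N_n)$. Also $n^{-2m}\le1/n\le\delta_n$.

These last two implications preserve uniformity on balls. Finally, iv) implies i). ∎

Fix $\theta$ larger than the norm of some density $f_0\in H_m$, and put

$$G(N)=\sup\Big\{\sum_{\nu\le N}g_\nu:\ f\text{ a density},\ \|f\|_*\le\theta\Big\}.$$

The next statement answers both the "nearly best" and the "best" parts of the question.

**Corollary 5.2.** *Assume $m>1/2$, (1.1) and (P), and consider integrated square error on the densities in $H_m$.*

i) *A rate $n^{-a}$ with $a>2m/(2m+1)$ is attainable, for some such $a$, if and only if $G(N)=O(N^\gamma)$ for some $\gamma<1$.*

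ii) *Some sequence which is $o(n^{-2m/(2m+1)})$ is attainable if and only if $G(N)=o(N)$.*

Proof: For any density $f\in H_m$ and small $\beta>0$, the density $(1-\beta)f_0+\beta f$ has norm at most $\theta$. So $\sum_{\nu\le N}g_\nu\le G(N)/\beta$. The statements of Theorem 5.1 are therefore equivalent to $G=O(\Gamma)$, and i) follows.

For ii), let $a(i)\ge0$ be any sequence with $a(i)=o(i)$. A constant multiple of

$$\sup_{i\ge1}\,(1+a(i))\min(1,N/i)$$

is an admissible function $\Gamma$ with $\Gamma(N)=o(N)$ and $a=O(\Gamma)$. We also have the identity

$$\delta_n^{(2m+1)/2m}=\frac{\Gamma(N_n)}{nN_n}. \tag{5.2}$$

If $G(N)=o(N)$, take $a=G$. Then $\delta_n$ is attainable, and by (5.2) it is $o(n^{-2m/(2m+1)})$.

Conversely, let $\delta_n'=o(n^{-2m/(2m+1)})$ be attainable, and take $a(n)=n^2(\delta_n')^{(2m+1)/2m}$. Since $N_n\le n$, the right side of (5.2) is at least $\Gamma(n)/n^2$. So $\delta_n'=O(\delta_n)$, and $\delta_n$ is attainable. Hence $G(N)=O(\Gamma(N))=o(N)$. ∎

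If some density in $H_m$ is bounded away from zero, its $g_\nu$ are bounded away from zero. Wahba's rate is then the best possible.

At the other extreme, let $\phi_\nu$ be the eigenfunctions of $L=-d^2/dx^2+|x|^a$ on the line, where $a>0$. The eigenvalues of $L$ have order $\nu^{2a/(a+2)}$, so (P) holds with $s=m(a+2)/2a$. By the Feynman–Kac formula, $(8\pi t)^{1/2}\|k_t(y)\|^2$ is at most 1, and tends to 1 as $t\to0$.

The operator $(I+L)^{-s}$ is a multiple of $\int_0^\infty t^{s-1}e^{-t}K_t\,dt$. Since $s>1/4$, it maps $L_2$ into $L_\infty$, which gives (1.1). Moreover $v_f(t)\sim(8\pi t)^{-1/2}$ for every density $f$. Theorem 5.1 ii) shows that the best rate is $n^{-2m/(2m+\gamma)}$ with

$$\gamma=\frac a{a+2}.$$

This takes every value in $(0,1)$. The Hermite functions give $\gamma=1/2$.

## 6. Choosing $\lambda$ and $m$ from the data.

The choice $\lambda=\delta_n$ in Theorem 5.1 depends on the unknown best rate. We now show that Wahba's rule does as well, up to a logarithmic multiple of $1/n$.

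Optimality of such rules is known for kernel estimates (Stone [18]), for classical series (Hall [10]), for ordered smoothers in regression (Kneip [13]), and for general kernels under supremum bounds [14]. Here we need a version that assumes nothing about the size of the $\phi_\nu$. The proof combines the dyadic argument of Rademacher and Menshov with a truncation.

Call $w$ a *filter* if $1\ge w_1\ge\dots\ge w_n\ge0$. Sums over $\nu$ run from 1 to $n$ unless indicated. Put

$$T_n(w)=\Big\|\sum w_\nu\hat f_\nu\phi_\nu-f\Big\|_2^2,\qquad \hat q_\nu=\frac1{n(n-1)}\sum_{i\ne j}\phi_\nu(X_i)\phi_\nu(X_j),$$

$$\hat T_n(w)=\sum\big\{w_\nu^2\hat f_\nu^2+(1-2w_\nu)\hat q_\nu\big\}.$$

For $w_\nu=(1+\lambda\nu^{2m})^{-1}$, this is the criterion (6.2) of [19], rearranged. By *Wahba's rule* we mean any measurable choice of $\lambda\ge0$ and $m>1/2$ which minimizes it to within $1/n$.

**Theorem 6.1.** *Let $\{\phi_\nu\}$ be any real orthonormal sequence, let $f\le B$, and let $n\ge3$. There is a constant $C$, depending only on $B$, such that the following holds with probability at least $1-C/\log n$. For all filters $w,w'$ with $\hat T_n(w)\le\hat T_n(w')+1/n$,*

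$$T_n(w)^{1/2}\le T_n(w')^{1/2}+Cn^{-1/2}\log^4n .$$

Proof: We may assume $n\ge B$, so that $\sum f_\nu^2\le n$. Write $\ell=\log n$ and $\psi_\nu=\phi_\nu-f_\nu$, and put

$$\xi_\nu=\frac1n\sum_i\psi_\nu(X_i),\qquad d_\nu=\frac1{n^2}\sum_i\psi_\nu(X_i)^2,\qquad u_\nu=\frac1{n(n-1)}\sum_{i\ne j}\psi_\nu(X_i)\psi_\nu(X_j).$$

Orthonormality gives, for all real $c_\nu$,

$$E\Big(\sum c_\nu\psi_\nu(X_1)\Big)^2\le B\sum c_\nu^2 . \tag{6.1}$$

In particular $E\sum d_\nu\le B$, so $\sum d_\nu\le n$ except with probability $B/n$.

We claim that, with probability at least $1-C/\ell$, for all $0\le N\le n$,

$$\Big|\sum_{N<\nu\le n}f_\nu\xi_\nu\Big|\le\frac{C\ell^3}{\sqrt n}\Big(\frac1n+\sum_{N<\nu\le n}f_\nu^2\Big)^{1/2},\qquad \Big|\sum_{\nu\le N}u_\nu\Big|\le\frac{C\ell^3}{\sqrt n}\Big(\frac1n+\sum_{\nu\le N}d_\nu\Big)^{1/2}. \tag{6.2}$$

Let $a$ range over the $O(\ell)$ numbers $2^j/n$ in $[1/n,2n]$. Let $I$ range over the dyadic intervals of integers contained in $[1,n]$. Each index lies in $O(\ell)$ such intervals, and each interval of integers in $[1,n]$ is a disjoint union of $O(\ell)$ of them.

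*The first bound.* Let $E_a$ be the longest final segment of $[1,n]$ on which $\sum f_\nu^2\le a$. By (6.1),

$$E\sum_a\frac1a\sum_{I\subset E_a}\Big(\sum_{\nu\in I}f_\nu\xi_\nu\Big)^2\le\frac{C\ell^2}n .$$

Except with probability $C/\ell$, the variable under the expectation is at most $\ell^3/n$. Given $N$, take the least $a$ with $(N,n]\subset E_a$, split $(N,n]$ into dyadic intervals, and apply the Cauchy–Schwarz inequality. This gives the first bound.

*The second bound.* Put $D_N(x)=n^{-2}\sum_{\nu\le N}\psi_\nu(x)^2$, so that $\sum_{\nu\le N}d_\nu=\sum_iD_N(X_i)$. Let $N(a)$ be the largest $N\le n$ with

$$nE\min\{D_N(X_1)/a,\,1\}\le\ell .$$

If $N(a)<n$, the variable $V=\sum_i\min\{D_{N(a)+1}(X_i)/a,1\}$ has mean above $\ell$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $P\{V\le1\}\le eEe^{-V}\le e\,n^{-1/2}$. So, except with probability $C\ell n^{-1/2}$,

$$\sum_{\nu\le N}d_\nu\le a\quad\text{implies}\quad N\le N(a),\qquad\text{for all }a\text{ and }N. \tag{6.3}$$

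Fix $a$. For $I\subset[1,N(a)]$, let $\Psi_I(x)$ be the vector $(\psi_\nu(x))_{\nu\in I}$ if $D_{\max I}(x)\le a$, and zero otherwise. The second case has probability at most $\ell/n$. Since the $\psi_\nu$ are centered, (6.1) and the Cauchy–Schwarz inequality show that $\mu_I=E\Psi_I(X_1)$ satisfies $|\mu_I|^2\le B\ell/n$.

Put $e_I=E|\Psi_I(X_1)|^2$. The statistic

$$U_I=\frac1{n(n-1)}\sum_{i\ne j}\langle\Psi_I(X_i),\Psi_I(X_j)\rangle$$

has mean $|\mu_I|^2$. By Hoeffding's variance formula and (6.1),

$$\operatorname{Var}U_I\le\frac{4|\mu_I|^2e_I}n+\frac{2Be_I}{n(n-1)}\le\frac{C\ell\,e_I}{n^2}.$$

Over the intervals of any one length, $\sum_I|\Psi_I(x)|^2\le n^2\min\{D_{N(a)}(x),a\}$. Taking expectations and summing over lengths gives $\sum_Ie_I\le C\ell^2na$. Therefore

$$E\sum_a\frac1a\sum_{I\subset[1,N(a)]}\big(U_I-|\mu_I|^2\big)^2\le\frac{C\ell^4}n ,$$

where $U_I$ and $\mu_I$ depend on $a$. Except with probability $C/\ell$, the variable under the expectation is at most $\ell^5/n$.

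Given $N$, take the least $a\ge\sum_{\nu\le N}d_\nu$. By (6.3), $N\le N(a)$. Also $D_N(X_i)\le a$ for every $i$, so $U_I=\sum_{\nu\in I}u_\nu$ for $I\subset[1,N]$. Splitting $[1,N]$ into dyadic intervals gives

$$\Big|\sum_{\nu\le N}u_\nu\Big|\le\frac{C\ell^2}n+C\ell^3\sqrt{\frac an}.$$

This completes the proof of (6.2).

*Passage to filters.* Let $v$ be a filter and $\Delta^2=\sum v_\nu^2d_\nu$. For $0<z<1$, the set $\{\nu:v_\nu>z\}$ is an initial segment, and on it $\sum d_\nu\le\min(n,\Delta^2/z^2)$. Integrate (6.2) over $z$, splitting the integral at $1/n$. This gives

$$\Big|\sum v_\nu u_\nu\Big|\le C\ell^3n^{-1/2}\big(\ell\Delta+2n^{-1/2}\big). \tag{6.4}$$

In the same way, if $v_\nu\in[0,1]$ is nondecreasing, the right side of (6.4) bounds $|\sum v_\nu f_\nu\xi_\nu|$, with $\Delta^2=\sum v_\nu^2f_\nu^2$.

Now put

$$R(w)=\sum(1-w_\nu)^2f_\nu^2+\sum w_\nu^2d_\nu+\Big(\|f\|_2^2-\sum f_\nu^2\Big).$$

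We have $\xi_\nu^2=d_\nu+(1-1/n)u_\nu$ and $\hat q_\nu=f_\nu^2+2f_\nu\xi_\nu+u_\nu$. Hence

$$T_n(w)=R(w)-2\sum\big\{(1-w_\nu)-(1-w_\nu)^2\big\}f_\nu\xi_\nu+\Big(1-\frac1n\Big)\sum w_\nu^2u_\nu,$$

$$\hat T_n(w)-\hat c=T_n(w)+2\sum(1-w_\nu)f_\nu\xi_\nu-2\sum w_\nu u_\nu,$$

where $\hat c$ does not depend on $w$.

Apply (6.4) to $w$ and $w^2$, and its companion to $1-w$ and $(1-w)^2$. With $\eta=C\ell^4n^{-1/2}$, both $T_n(w)$ and $\hat T_n(w)-\hat c$ are within $\eta R(w)^{1/2}+\eta^2$ of $R(w)$, for every filter $w$.

The first of these facts gives $|T_n(w)^{1/2}-R(w)^{1/2}|\le2\eta$. If $\hat T_n(w)\le\hat T_n(w')+1/n$, the second gives $R(w)^{1/2}\le R(w')^{1/2}+3\eta$, on completing the square. The theorem follows. ∎

Proof of Theorem 1.1: Statements i) and ii) are equivalent by Theorem 5.1, and iii) implies i). Suppose ii) holds. Densities in $H_m$ are bounded, so Theorem 6.1 applies. Take for $w$ the filter chosen by Wahba's rule, and for $w'$ the filter in Theorem 5.1 iv). The integrated square error is then

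$$O_P\big(n^{-2m/(2m+\gamma)}+n^{-1}\log^8n\big).$$

The second term is negligible because $\gamma>0$. ∎

## 7. Remarks.

Some hypothesis such as (P) is needed in Theorem 5.1. Let $T$ consist of $[0,1]$, with Lebesgue measure, and the points $\pm2,\pm3,\dots$, with counting measure. Let $e_j$ be the indicator of the point $j$. Let $c_j(x)=\sqrt2\cos\pi(j-1)x$ on $[0,1]$, and zero elsewhere. For $j\ge2$ put

$$a_j=\frac{c_j}{\sqrt2}+\frac{e_j-e_{-j}}2,\qquad b_j=\frac{c_j}{\sqrt2}-\frac{e_j-e_{-j}}2,\qquad b_j'=\frac{e_j+e_{-j}}{\sqrt2}.$$

With the indicator of $[0,1]$, these form a uniformly bounded orthonormal basis. So (1.1) holds for every $m>1/2$. Give $b_j$ and $b_j'$ the indices $4^j$ and $2\cdot4^j$, and list the other functions in order in the remaining places.

For the uniform density on $[0,1]$, $\sum_{\nu\le N}g_\nu$ has order $N$. But every $f\ge0$ satisfies

$$|\langle f,a_j-b_j\rangle|=|f(j)-f(-j)|\le\sqrt2\,\langle f,b_j'\rangle .$$

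So for a density in $H_m$, all three coefficients with subscript $j$ are $O(4^{-jm})$. Keeping the first function and those with $j\le\log n$ gives integrated mean square error $O(n^{-1}\log n)$. Here positivity removes almost all of the space. Under (P), the semigroup supplies enough densities to prevent this.

Theorem 3.1 compares orders of magnitude along the whole sequence $n$. It does not give sharp constants, it does not compare risks at a single sample size, and it says nothing about logarithmic rates. It also requires, through (A3), that smoothness be measured in the norm used for the error. When smoothness is measured in a weaker $L_q$ norm, linear estimates can be slower than nonlinear ones, even on an interval [8]. We leave open whether one explicit nonlinear estimate attains every attainable polynomial rate in that case, under (4.1) alone.
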